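\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\ox}{\bar x}
\newcommand{\ve}{\varepsilon}
\newcommand{\lm}{\lambda}
\newcommand{\Om}{\Omega}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\HN}{\widehat N}
\newcommand{\EP}[1]{$(\mathrm{EP}_{#1})$}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Definition}[Theorem]{Definition}
\theoremstyle{definition}
\newtheorem{Remark}[Theorem]{Remark}
\newtheorem{Example}[Theorem]{Example}
\numberwithin{equation}{section}

\begin{document}
\begin{center}
{\bf OPTIMAL GROWTH EXPONENTS IN THE RATED EXTREMAL PRINCIPLE\\ FOR INFINITE SYSTEMS}
\end{center}
\begin{center}
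Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract.} The rated extremal principle of Mordukhovich and Phan requires the number $|I|$ of translated sets and the rate $R$ to satisfy $|I|^{3/2}=o(R)$. We find the optimal exponent in this condition for every Asplund space. It is always $0$ or $1/2$. It is $0$, so that the number of sets is unrestricted, exactly when the dual space contains neither $\ell_1$ nor a weakly null sequence with a lower $\ell_2$-estimate for nonnegative coefficients. In that case the remaining hypothesis is also necessary. We obtain the same classification for every $\ell_q$-normalization of the normals and apply it to infinite intersections.

\section{Introduction}

Extremal principles play for nonconvex sets the role that separation theorems play in convex analysis. The basic one, which goes back to Kruger and Mordukhovich \cite{KM}, concerns finitely many closed sets whose intersection near a common point can be made empty by small translations. It produces normals to these sets that almost cancel each other. Much of generalized differential calculus rests on this fact; see \cite{M}.

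Problems with infinitely many constraints call for a version for infinite systems $\{\Om_i\}_{i\in T}$. Mordukhovich and Phan \cite{MP} considered the case where, for arbitrarily small $r$, translations of size $r$ make a finite subsystem $\{\Om_i\}_{i\in I}$ have no common point in a ball of radius $rR$, with $R\to\infty$. Their main result \cite[Theorem~4.6]{MP} holds in Asplund spaces under the growth condition
\begin{equation}\label{growth}
|I|^{\sigma}=o(R)
\end{equation}
with $\sigma=3/2$. For each $\ve>0$ it gives Fr\'echet normals $x_i^*$ to finitely many of the sets such that
\begin{equation}\label{two}
\Big\|\sum_i x_i^*\Big\|<\ve\quad\text{and}\quad\sum_i\|x_i^*\|^2=1.
\end{equation}
They stress that their proof depends on the growth condition \cite[Remark~4.2]{MP}.

Kruger and L\'opez \cite{KL} then showed that no restriction on $|I|$ is needed if the normalization in \eqref{two} is replaced by $\sum_i\|x_i^*\|=1$. For infinite systems this is a strictly weaker conclusion. The half-spaces $\{x\in\ell_2\mid x_i\le0\}$, $i\in\N$, have mutually orthogonal normals and violate \eqref{two}, yet averaging these normals gives the weaker relations. Other separation theorems \cite{ZN,BK,CK} give quantitative estimates for a given finite system, with arbitrary product norms in \cite{CK}. Together with H\"older's inequality, such estimates lower the exponent in \eqref{growth} to $\sigma=1/2$. As far as we know, this is the best exponent that the literature yields in infinite dimensions. An argument that takes all its normals from one of the given subsystems cannot do better in any infinite-dimensional space; see Example~\ref{dvor}.

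In this paper we go below the exponent $1/2$ by combining normals from many subsystems, and we determine exactly where this is possible. Every Asplund space $X$ falls into one of two classes. In the first, \eqref{two} holds with {\em no restriction on $|I|$}, and the remaining extremality assumption is {\em necessary and sufficient} for it. In the second, a single countable system of half-spaces satisfies \eqref{growth} for {\em every} $\sigma<1/2$ and violates \eqref{two}. The first class consists of the spaces whose duals contain neither $\ell_1$ nor a weakly null sequence with a lower $\ell_2$-estimate for nonnegative coefficients. It includes $\ell_s$ for $1<s<2$. The second class includes $c_0$, $\ell_s$ for $2\le s<\infty$, and $L_s[0,1]$ for $1<s<\infty$. We treat all $\ell_q$-normalizations, $1<q\le\infty$, at once, and the two possible exponents are then $0$ and $1-1/q$. In particular, in Hilbert spaces the growth-free principle of \cite{KL} remains true with the stronger normalization $\sum_i\|x_i^*\|^q=1$ for each $q\in(1,2)$.

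Section~2 collects the results we quote. Section~3 defines rated extremality of a given order and examines what one finite subsystem can provide. Section~4 proves the extremal principle without growth conditions. Section~5 constructs the counterexamples and completes the classification in Theorem~\ref{main}. Section~6 gives applications to normals to infinite intersections.

All spaces are real Banach spaces. We write $\B$ and $\B^*$ for the closed unit balls of a space and of its dual, $B(x,r):=x+r\B$, and $|I|$ for the cardinality of $I$. The numbers $p,q\in[1,\infty]$ always satisfy $1/p+1/q=1$. For a finite family of vectors, $\|(x_i^*)\|_q$ denotes the $\ell_q$-norm of the numbers $\|x_i^*\|$. The weak topology of $X^*$ is the one induced by $X^{**}$; the weak$^*$ topology is not used.

\section{Preliminaries from Variational Analysis and Banach Space Theory}

The {\em Fr\'echet normal cone} to $\Om\subset X$ at $x\in\Om$ is
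\[
\HN(x;\Om):=\Big\{x^*\in X^*\;\Big|\;\limsup_{\Om\ni w\to x}\frac{\la x^*,w-x\ra}{\|w-x\|}\le0\Big\}.
\]
For a finite product of sets it is the product of the normal cones. A space is {\em Asplund} if its separable subspaces have separable duals. Reflexive spaces, $c_0$, and finite products of Asplund spaces are Asplund. Besides Ekeland's variational principle \cite[Theorem~2.26]{M}, we need the following case of Fabian's fuzzy sum rule \cite[Theorem~2.33]{M}.

\begin{Theorem}[Fuzzy sum rule]\label{fuzzy}
Let $Z$ be Asplund, let $\psi\colon Z\to\R$ be convex and Lipschitz, and let $\hat z$ minimize $\psi$ over a closed set $W$. For every $\eta>0$ there are $z'\in B(\hat z,\eta)$ and $z\in W\cap B(\hat z,\eta)$ with $0\in\partial\psi(z')+\HN(z;W)+\eta\B^*$.
\end{Theorem}

We also use two theorems on weak convergence. The first is due to Rosenthal and to Bourgain, Fremlin and Talagrand \cite{BFT}; see \cite{Ro} for this formulation.

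\begin{Theorem}[Weak sequential density]\label{ros}
Let $Y$ be a separable Banach space containing no isomorphic copy of $\ell_1$. Then every point in the weak closure of a bounded set $D\subset Y$ is the weak limit of a sequence in $D$.
\end{Theorem}

The second was announced by Maurey and Rosenthal \cite{MR} and proved by Odell \cite{O}, with any constant greater than $2$. It is usually stated for normalized sequences, but its conclusion is unaffected by rescaling the vectors.

\begin{Theorem}[Schreier unconditionality]\label{odell}
Every weakly null sequence in a Banach space with norms bounded away from zero has a subsequence $\{y_n\}_{n\in\N}$ such that
\begin{equation}\label{schreier}
\Big\|\sum_{n\in E}t_ny_n\Big\|\le3\Big\|\sum_{n}t_ny_n\Big\|
\end{equation}
for all finitely supported real sequences $(t_n)$ and all sets $E\subset\N$ with $|E|\le\min E$.
\end{Theorem}

A bounded family $\{v_i^*\}\subset X^*$ has a {\em lower $\ell_q$-estimate} if there is $c>0$ such that
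\begin{equation}\label{lower}
\Big\|\sum_it_iv_i^*\Big\|\ge c\,\|(t_i)\|_q
\end{equation}
for all finitely supported real families $(t_i)$. It has a {\em positive lower $\ell_q$-estimate} if \eqref{lower} holds whenever all $t_i\ge0$. Both properties pass to subfamilies and imply $\|v_i^*\|\ge c$. For Dvoretzky's theorem, Rademacher type, and the standard facts on classical spaces used below, see \cite{AK}.

\section{Rated Extremality and Estimates for Finite Subsystems}

From now on $\{\Om_i\}_{i\in T}$ is a system of subsets of $X$ with an arbitrary index set, and $\ox\in\bigcap_{i\in T}\Om_i$. We first make the growth exponent a parameter.

\begin{Definition}[Rated extremality of order $\sigma$]\label{order}
Let $\sigma\ge0$. The point $\ox$ is {\sc rated extremal of order} $\sigma$ if for each $k\in\N$ there are numbers $r_k,R_k>0$, a nonempty finite set $I_k\subset T$, and vectors $x_{ik}\in\Om_i$ and $a_{ik}\in r_k\B$, $i\in I_k$, such that
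\begin{equation}\label{empty}
\bigcap_{i\in I_k}(\Om_i-x_{ik}-a_{ik})\cap r_kR_k\B=\emptyset,
\end{equation}
where $\sup_kr_kR_k<\infty$, $\;\max_{i\in I_k}\|x_{ik}-\ox\|\to0$, and $|I_k|^\sigma=o(R_k)$.
\end{Definition}

These requirements force $R_k\to\infty$ and $r_k\to0$. They become weaker as $\sigma$ decreases, and for $\sigma=0$ they do not restrict $|I_k|$. The $R$-rated extremal points of \cite[Definition~4.1]{MP}, for which $x_{ik}=\ox$, are rated extremal of order $3/2$. So are the $R$-perturbed extremal points of \cite[Definition~4.8]{MP}. Order $0$ corresponds to the approximate stationarity of \cite{KL}.

By an {\em $\ve$-family of normals} we mean a family $(x_i^*)_{i\in I}$, with $I\subset T$ finite, such that $x_i^*\in\HN(x_i;\Om_i)$ for some points $x_i\in\Om_i\cap B(\ox,\ve)$. Thus each set contributes at most one normal.

\begin{Definition}[Extremality conditions with $\ell_q$-normalization]\label{ep}
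Let $1\le q\le\infty$. The system satisfies \EP{q} at $\ox$ if for every $\ve>0$ there is an $\ve$-family of normals with
\[
\Big\|\sum_{i\in I}x_i^*\Big\|<\ve\quad\text{and}\quad\|(x_i^*)\|_q=1.
\]
\end{Definition}

This condition becomes stronger as $q$ increases. By homogeneity, it fails if and only if there are $c,\delta>0$ such that
\begin{equation}\label{fail}
\Big\|\sum_{i\in I}x_i^*\Big\|\ge c\,\|(x_i^*)\|_q\quad\text{for every $\delta$-family of normals.}
\end{equation}

\begin{Remark}[Relation to the original formulation]
The rated extremal principle of \cite[Definition~4.3]{MP} asks, for each $\ve>0$, for a finite set $I$, a number $r>0$ with $r|I|<\ve$, points $x_i\in\Om_i\cap B(\ox,\ve)$, and elements $y_i^*\in\HN(x_i;\Om_i)+r\B^*$ with $\sum_iy_i^*=0$ and $\|(y_i^*)\|_2=1$. This is equivalent to \EP{2}.

Indeed, replacing each $y_i^*$ by a normal within distance $r$ changes both the sum and the $\ell_2$-norm by less than $\ve$, so rescaling gives \EP{2}. Conversely, apply \EP{2} with accuracy $\eta<\min\{\ve,1\}/2$ and subtract from each $x_i^*$ the mean $|I|^{-1}\sum_jx_j^*$. The new family has sum zero and $\ell_2$-norm greater than $1/2$. After normalization it meets the requirements with $r=2\eta/|I|$.
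\end{Remark}

The next estimate is independent of the number of sets. It is a version of a result of Kruger and L\'opez \cite[Theorem~3.1]{KL}; see also \cite{BK,CK}. We include the standard proof.

\begin{Lemma}[Uniform estimate for finite systems]\label{finite}
Let $C_1,\dots,C_N$ be closed subsets of an Asplund space $X$, each containing the origin. Suppose that $r>0$, $R\ge4$, $\|a_i\|\le r$, and $\bigcap_{i}(C_i-a_i)\cap rR\B=\emptyset$. Then there are $w_i\in C_i\cap2rR\B$ and $x_i^*\in\HN(w_i;C_i)$ with
\[
\sum_{i=1}^N\|x_i^*\|=1\quad\text{and}\quad\Big\|\sum_{i=1}^Nx_i^*\Big\|\le\frac3R.
\]
\end{Lemma}

\begin{proof}
Put $\rho:=rR$ and choose $\eta\in(0,1/2)$ with $(2/R+3\eta)/(1-2\eta)\le3/R$. Give $Z:=X\times X^N$ the norm $\|x\|+\max_i\|w_i\|$, whose dual norm is $\max\{\|x^*\|,\sum_i\|w_i^*\|\}$. Let $W:=\rho\B\times C_1\times\dots\times C_N$ and
\[
\varphi(x,w):=\max_i\|x+a_i-w_i\|,\qquad\nu(x,w):=\|x\|+\eta\max_i\|w_i\|.
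\]
Then $\varphi>0$ on $W$ and $\varphi(0)\le r$. Ekeland's principle for the equivalent norm $\nu$ gives a point $\hat z=(\hat x,\hat w)\in W$ with $\nu(\hat z)\le\rho/2$ and $\varphi(\hat z)\le r$ that minimizes
\[
\psi:=\varphi+\tfrac2R\,\nu(\cdot-\hat z)
\]
over $W$. In particular, $\|\hat x\|\le\rho/2$ and $\|\hat w_i\|\le\rho/2+2r\le\rho$. By Theorem~\ref{fuzzy} there are $z'\in Z$ and $z=(x,w)\in W$ with $0\in\partial\psi(z')+\HN(z;W)+\eta\B^*$. We take them so close to $\hat z$ that $\varphi(z')>0$, $\|x\|<\rho$, and $\|w_i\|\le2\rho$.

Since $\varphi(z')>0$, every element of $\partial\varphi(z')$ has the form $(\sum_iy_i^*,-y_1^*,\dots,-y_N^*)$ with $\sum_i\|y_i^*\|=1$. Every subgradient $(e^*,e_1^*,\dots,e_N^*)$ of the second term of $\psi$ satisfies $\|e^*\|\le2/R$ and $\sum_i\|e_i^*\|\le\eta$. Moreover, $\HN(z;W)=\{0\}\times\prod_i\HN(w_i;C_i)$. The convex sum rule therefore yields such $y_i^*$ and normals $z_i^*\in\HN(w_i;C_i)$ with
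\[
\Big\|\sum_iy_i^*\Big\|\le\frac2R+\eta,\qquad\sum_i\|z_i^*-y_i^*\|\le2\eta.
\]
Hence $\|\sum_iz_i^*\|\le2/R+3\eta$ and $\sum_i\|z_i^*\|\ge1-2\eta$. It remains to set $x_i^*:=z_i^*/\sum_j\|z_j^*\|$.
\end{proof}

The following proposition records what this known estimate gives. Its case $q=1$, where the order is $0$, is the extremal principle of \cite{KL}.

\begin{Proposition}[A sufficient exponent in Asplund spaces]\label{holder}
Let $X$ be Asplund, let the sets $\Om_i$ be closed, and let $1\le q\le\infty$. If $\ox$ is rated extremal of order $1/p$, then \EP{q} holds at $\ox$.
\end{Proposition}

\begin{proof}
Put $\gamma_k:=(|I_k|^{1/p}/R_k)^{1/2}\to0$ and $R_k':=\gamma_kR_k$. Then $r_kR_k'\to0$ and $R_k'\ge R_k^{1/2}$, so $4\le R_k'\le R_k$ for large $k$. Apply Lemma~\ref{finite} to the sets $\Om_i-x_{ik}$, $i\in I_k$, with $r_k$ and $R_k'$. We get an $\ve_k$-family of normals with $\ve_k:=2r_kR_k'+\max_i\|x_{ik}-\ox\|\to0$, $\sum_i\|x_i^*\|=1$, and $\|\sum_ix_i^*\|\le3/R_k'$. H\"older's inequality gives $1\le|I_k|^{1/p}\|(x_i^*)\|_q$. Thus $\|\sum_ix_i^*\|\le3\gamma_k\|(x_i^*)\|_q$, and rescaling completes the proof.
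\end{proof}

All our counterexamples in Asplund spaces consist of half-spaces.

\begin{Lemma}[Systems of half-spaces]\label{half}
Let $\{v_i^*\}_{i\in T}\subset X^*$ satisfy $0<c\le\|v_i^*\|\le C$, and let $\Om_i:=\{x\in X\mid\la v_i^*,x\ra\le0\}$.

{\bf(i)} Suppose that $\|\sum_{i\in I_k}v_i^*\|\le\theta_k|I_k|$ for nonempty finite sets $I_k$ and positive numbers $\theta_k\to0$. Then \eqref{empty} holds with $x_{ik}=0$, $r_k=2\theta_k/c$, $R_k=1/r_k$, and suitable $a_{ik}$ of norm $r_k$.

{\bf(ii)} If $\{v_i^*\}$ has a positive lower $\ell_q$-estimate, then \EP{q} fails at the origin.
\end{Lemma}

\begin{proof}
Choose unit vectors $e_i$ with $\la v_i^*,e_i\ra>c/2$ and put $a_{ik}:=r_ke_i$. If $x+a_{ik}\in\Om_i$ for all $i\in I_k$, then $\la v_i^*,x\ra<-\theta_k$ for these $i$. Summing over $I_k$ gives $\|x\|>1=r_kR_k$, which proves (i). Every Fr\'echet normal to $\Om_i$ has the form $t_iv_i^*$ with $t_i\ge0$, and its norm is at most $Ct_i$. Hence a positive lower $\ell_q$-estimate implies \eqref{fail}, which proves (ii).
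\end{proof}

\begin{Example}[One subsystem does not suffice]\label{dvor}
Let $X$ be any infinite-dimensional space. By Dvoretzky's theorem, for each $k$ there are $v_{k1}^*,\dots,v_{kk}^*\in X^*$ with
\[
\|t\|_2\le\Big\|\sum_{j=1}^kt_jv_{kj}^*\Big\|\le2\|t\|_2\quad\text{for all }t\in\R^k.
\]
Consider the corresponding half-spaces, and let $I_k:=\{(k,j)\mid1\le j\le k\}$. Lemma~\ref{half}(i) with $c=1$ and $\theta_k=2k^{-1/2}$ gives $R_k=|I_k|^{1/2}/4$. So the origin is rated extremal of every order $\sigma<1/2$. However, every family of normals indexed within one $I_k$ satisfies $\|\sum_ix_i^*\|\ge\frac12\|(x_i^*)\|_2$. A proof of \EP{2} for this system must therefore use several subsystems together.
\end{Example}

\section{Rated Extremal Principle without Growth Conditions}

In this section and the next, $1<q\le\infty$. We begin with the class of spaces in which the growth condition can be dropped.

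\begin{Definition}[Tame spaces]\label{tame}
A Banach space $X$ is $q$-{\sc tame} if $X^*$ contains no isomorphic copy of $\ell_1$ and no weakly null sequence with a positive lower $\ell_q$-estimate.
\end{Definition}

The next theorem is the central step. Suppose that a convex combination of many unit normals, each with a small weight, is almost zero. We transfer the total weight of a group of weakly close normals to one member of that group. After rescaling, this member has coefficient one, while the combination remains bounded in norm and weakly small. Tameness then allows us to combine such vectors, taken from disjoint subsystems, into one that is small in norm.

\begin{Theorem}[Self-improvement of the normalization]\label{self}
Let $X$ be $q$-tame. If a system of subsets of $X$ satisfies \EP{1} at $\ox$, then it satisfies \EP{q} at $\ox$.
\end{Theorem}

\begin{proof}
Suppose that \EP{1} holds and that \eqref{fail} holds with some $c,\delta>0$. We construct a weakly null sequence in $X^*$ with a positive lower $\ell_q$-estimate.

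\medskip\noindent{\bf Step 1: Disjoint subsystems.} Let $F\subset T$ be finite and $0<\ve\le\delta$. By \EP{1} there is a $\delta$-family of normals with $\sum_{i\in I}\|x_i^*\|=1$ and $\|\sum_{i\in I}x_i^*\|<\ve$. By \eqref{fail}, each of its members has norm at most $\ve/c$. Consequently,
\[
\sum_{i\in I\setminus F}\|x_i^*\|\ge1-\frac{|F|\ve}{c},\qquad
\Big\|\sum_{i\in I\setminus F}x_i^*\Big\|\le\ve+\frac{|F|\ve}{c}.
\]
Take $\ve$ small, delete the zero members, and rescale. This gives a $\delta$-family of nonzero normals, indexed outside $F$, with $\ell_1$-norm one and arbitrarily small sum.

By induction we obtain pairwise disjoint finite sets $J_m\subset T$, $m\in\N$, and, for $i\in J:=\bigcup_mJ_m$, weights $\lm_i>0$ and unit normals $u_i^*$ to $\Om_i$ at points of $B(\ox,\delta)$ such that
\[
\sum_{i\in J_m}\lm_i=1,\qquad s_m^*:=\sum_{i\in J_m}\lm_iu_i^*,\qquad\|s_m^*\|\to0.
\]
Each index $i\in J$ carries exactly one normal. Hence \eqref{fail} gives
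\begin{equation}\label{ulower}
\Big\|\sum_{i\in J}\mu_iu_i^*\Big\|\ge c\,\|(\mu_i)\|_q\quad\text{for all finitely supported }(\mu_i)\text{ with }\mu_i\ge0.
\end{equation}

\medskip\noindent{\bf Step 2: Transfer of weights.} For $m\in\N$ and $j\in A\subset J_m$, put $\lm(A):=\sum_{i\in A}\lm_i$ and
\begin{equation}\label{y1}
y^*(m,A,j):=u_j^*+\frac1{\lm(A)}\sum_{i\in J_m\setminus A}\lm_iu_i^*.
\end{equation}
This vector can also be written as
\begin{equation}\label{y2}
y^*(m,A,j)=\frac{s_m^*}{\lm(A)}+\sum_{i\in A}\frac{\lm_i}{\lm(A)}\,(u_j^*-u_i^*).
\end{equation}
Let $Y\subset X^*$ be the closed linear span of $\{u_i^*\}_{i\in J}$, and define the bounded set
\[
D:=\big\{\big(y^*(m,A,j),\,1/m\big)\;\big|\;m\in\N,\ j\in A\subset J_m,\ \|y^*(m,A,j)\|\le3\big\}\subset Y\times\R.
\]
We claim that $(0,0)$ belongs to the weak closure of $D$.

Fix a continuous linear map $\Phi\colon Y\to\R^l$ and a number $\eta>0$. Partition the image under $\Phi$ of the unit ball of $Y$ into finitely many sets of diameter at most $\eta$, and let $L$ be their number. For every $m$ this splits $J_m$ into at most $L$ groups. One of them, $A_m$, satisfies
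\[
\lm(A_m)\ge1/L\quad\text{and}\quad\|\Phi(u_j^*-u_i^*)\|\le\eta\ \text{ for all }i,j\in A_m.
\]
Pick $j_m\in A_m$. It follows from \eqref{y2} that
\[
\|y^*(m,A_m,j_m)\|\le L\|s_m^*\|+2,\qquad\|\Phi y^*(m,A_m,j_m)\|\le L\|\Phi\|\,\|s_m^*\|+\eta.
\]
The number $L$ does not depend on $m$. Taking $m$ large, we find $(y^*,1/m)\in D$ with $\|\Phi y^*\|<2\eta$ and $1/m<\eta$. This proves the claim.

\medskip\noindent{\bf Step 3: Passage to a sequence.} The space $Y\times\R$ is separable. It contains no copy of $\ell_1$, since its subspace $Y$ of codimension one contains none. By Theorem~\ref{ros}, some sequence $(y_n^*,1/m_n)$ in $D$ converges weakly to $(0,0)$. Then $m_n\to\infty$, and we may assume that $m_1<m_2<\cdots$.

By \eqref{y1}, the vector $y_n^*$ is a nonnegative combination of the $u_i^*$, $i\in J_{m_n}$, in which one coefficient equals $1$. The sets $J_{m_n}$ are pairwise disjoint. So for a finitely supported sequence of numbers $t_n\ge0$, the vector $\sum_nt_ny_n^*$ is a nonnegative combination of the $u_i^*$ in which the $t_n$ occur as coefficients at distinct indices. By \eqref{ulower},
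\[
\Big\|\sum_nt_ny_n^*\Big\|\ge c\,\|(t_n)\|_q.
\]
Since $\{y_n^*\}$ is weakly null in $X^*$, this contradicts the $q$-tameness of $X$.
\end{proof}

We can now remove the growth condition. The necessity part below is the usual converse argument, as in \cite{KL}.

\begin{Theorem}[Rated extremal principle without growth conditions]\label{free}
Let $\{\Om_i\}_{i\in T}$ be a system of closed sets in a $q$-tame Asplund space. Then \EP{q} holds at $\ox$ if and only if $\ox$ is rated extremal of order $0$.
\end{Theorem}

\begin{proof}
If $\ox$ is rated extremal of order $0$, then Proposition~\ref{holder} gives \EP{1}, and Theorem~\ref{self} gives \EP{q}.

Conversely, \EP{q} implies \EP{1}. Given $\ve\in(0,1/6)$, take normals $x_i^*\in\HN(x_i;\Om_i)$, $i\in I$, with $\|x_i-\ox\|\le\ve$, $\sum_i\|x_i^*\|=1$, and $\|\sum_ix_i^*\|<\ve$. Choose $\rho\in(0,1)$ such that
\[
\la x_i^*,w-x_i\ra\le\ve\|x_i^*\|\,\|w-x_i\|\quad\text{for all }w\in\Om_i\cap B(x_i,2\rho),\ i\in I.
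\]
Put $r:=6\ve\rho$ and $R:=1/(6\ve)$, and choose $a_i\in r\B$ with $\la x_i^*,a_i\ra\ge r\|x_i^*\|/2$. If some $x\in\rho\B$ satisfied $x+x_i+a_i\in\Om_i$ for all $i\in I$, we would have
\[
2\ve\rho\ge\sum_{i\in I}\la x_i^*,x+a_i\ra>-\ve\rho+\frac r2=2\ve\rho,
\]
which is impossible. Thus \eqref{empty} holds with $rR=\rho<1$. Letting $\ve\downarrow0$ along a sequence completes the proof.
\end{proof}

We next identify the tame spaces among the classical ones. Recall that a space has {\em type} $\tau\in(1,2]$ if the average of $\|\sum_n\pm y_n\|$ over all choices of signs is at most $K\|(y_n)\|_\tau$ for some constant $K$ and all finite families $(y_n)$.

\begin{Proposition}[Tameness of classical spaces]\label{classical}
Let $1<s<\infty$ and $1/s+1/s'=1$.

{\bf(i)} Finite-dimensional spaces are $q$-tame for all $q$, and they are the only $\infty$-tame spaces. The space $c_0$ is not $q$-tame for any $q$.

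{\bf(ii)} The $\ell_s$-sum of a sequence of nonzero finite-dimensional spaces, in particular $\ell_s$, is $q$-tame if and only if $q<s'$.

{\bf(iii)} If $X^*$ has type $\tau>q$, then $X$ is $q$-tame.

{\bf(iv)} An infinite-dimensional Hilbert space is $q$-tame if and only if $q<2$. The space $L_s[0,1]$ is $q$-tame if and only if $q<\min\{2,s'\}$.
\end{Proposition}

\begin{proof}
(i) In finite dimensions weakly null sequences are norm null, which gives the first assertion. Suppose that $X^*$ is infinite-dimensional and contains no copy of $\ell_1$. Theorem~\ref{ros}, applied to the unit sphere of a separable infinite-dimensional subspace, gives a normalized weakly null sequence. By \eqref{schreier} for singletons $E$, a subsequence has a lower $\ell_\infty$-estimate. Finally, $c_0^*=\ell_1$.

(ii) The dual is the $\ell_{s'}$-sum of the dual spaces. It is reflexive and so contains no copy of $\ell_1$. If $q\ge s'$, unit vectors from distinct summands form a weakly null sequence with a lower $\ell_q$-estimate. Let $q<s'$. By the gliding hump argument, every weakly null sequence in the dual has a subsequence $\{y_n^*\}$ with $\sum_n\|y_n^*-z_n^*\|<\infty$, where the $z_n^*$ are bounded and have disjoint supports. Then $\|\sum_{n\le N}y_n^*\|=O(N^{1/s'})=o(N^{1/q})$, which excludes a positive lower $\ell_q$-estimate.

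(iii) The space $\ell_1$ has no type greater than $1$, so it does not embed in $X^*$. Suppose that $\{y_n^*\}$ is weakly null with a positive lower $\ell_q$-estimate. We may assume \eqref{schreier}. For each $N$ there are signs with $\|\sum_{n=N+1}^{2N}\pm y_n^*\|\le CN^{1/\tau}$, where $C$ is independent of $N$. Apply \eqref{schreier} to the indices with each sign separately. This gives $\|\sum_{n=N+1}^{2N}y_n^*\|\le6CN^{1/\tau}=o(N^{1/q})$, a contradiction.

(iv) Hilbert spaces have type $2$, and $L_{s'}[0,1]$ has type $\min\{2,s'\}$, so (iii) gives tameness in the stated ranges. An infinite-dimensional Hilbert space contains $\ell_2$, and $L_{s'}[0,1]$ contains copies of both $\ell_2$ and $\ell_{s'}$. The unit vector bases of these subspaces exclude the remaining values of $q$.
\end{proof}

Part (iii) is in the spirit of Maurey's sampling method for convex combinations \cite{Pi}. Since type never exceeds $2$, it does not reach the normalization $q=2$ of \cite{MP}, whereas part (ii) does.

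\begin{Remark}[Individual systems in arbitrary spaces]
The proof of Theorem~\ref{self} uses the two conditions of Definition~\ref{tame} only in the closed linear span of the normals at points near $\ox$. It is therefore enough to impose them on this subspace.

If the unit normals near $\ox$ form a relatively norm compact set, then \EP{1} even implies \EP{\infty}, in any Banach space. To see this, carry out Step~1 with $q=\infty$ and small $\delta$, and partition the unit normals into $L$ sets of diameter at most $c/2$. Then \eqref{y2} gives vectors of the form \eqref{y1} with norm at most $L\|s_m^*\|+c/2$. For large $m$ this contradicts \eqref{ulower}.
\end{Remark}

\section{Optimal Growth Exponents}

We now show that outside the class of $q$-tame spaces the exponent $1/p$ cannot be lowered. By Lemma~\ref{half}, we need a family with a positive lower $\ell_q$-estimate in which some sums of $n$ members have norm not much larger than $n^{1/q}$. A given sequence with a lower estimate need not have such sums, as the unit vector basis of $\ell_1$ shows. The first lemma creates them by a change of vectors.

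\begin{Lemma}[Families with small block sums]\label{blocks}
Suppose that $X^*$ contains a bounded sequence with a lower $\ell_q$-estimate. Then there are a constant $C$ and a bounded family $\{v_{nj}^*\mid n\in\N,\ 1\le j\le n\}\subset X^*$ with a lower $\ell_q$-estimate such that $\|\sum_{j=1}^nv_{nj}^*\|\le Cn^{1/q}$ for all $n$.
\end{Lemma}

\begin{proof}
Relabel the given sequence as $\{u_{nj}^*\mid n\in\N,\ 0\le j\le n\}$. Let $C$ bound its norms, and let $c$ be its constant in \eqref{lower}. Define
\[
v_{nj}^*:=u_{nj}^*-\frac1n\sum_{l=1}^nu_{nl}^*+n^{-1/p}u_{n0}^*,\qquad1\le j\le n.
\]
Then $\|v_{nj}^*\|\le3C$ and $\sum_{j=1}^nv_{nj}^*=n^{1/q}u_{n0}^*$. For a finitely supported family $(t_{nj})$, put $\bar t_n:=\frac1n\sum_{j=1}^nt_{nj}$. We have
\[
v^*:=\sum_n\sum_{j=1}^nt_{nj}v_{nj}^*=\sum_n\sum_{j=1}^n(t_{nj}-\bar t_n)u_{nj}^*+\sum_nn^{1/q}\,\bar t_n\,u_{n0}^*.
\]
The triangle inequality in $\ell_q$ and the lower estimate for $\{u_{nj}^*\}$ now give
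\[
\|(t_{nj})\|_q\le\|(t_{nj}-\bar t_n)_{n,j}\|_q+\|(n^{1/q}\,\bar t_n)_n\|_q\le\frac2c\,\|v^*\|.\qedhere
\]
\end{proof}

This construction needs coefficients of both signs, while the failure of tameness may provide only a positive estimate. The second lemma shows that either the sums are already small enough or both signs become available on a subsequence. A similar use of Schreier unconditionality to count large coefficients occurs in work on quasi-greedy sequences; see \cite[Section~1]{DOSZ}.

\begin{Lemma}[Alternative for weakly null sequences]\label{alt}
Let $\{y_n^*\}\subset X^*$ be weakly null with a positive lower $\ell_q$-estimate. Then at least one of the following holds.

{\bf(i)} Some subsequence has a lower $\ell_q$-estimate.

{\bf(ii)} We have $q<\infty$, and for infinitely many $m\in\N$ there is a set $A_m\subset\N$ with
\[
|A_m|=2^m\quad\text{and}\quad\Big\|\sum_{n\in A_m}y_n^*\Big\|\le(m^22^m)^{1/q}.
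\]
\end{Lemma}

\begin{proof}
We have $\|y_n^*\|\ge c$ for some $c>0$. Passing to a subsequence, we may assume \eqref{schreier}. Let $y^*=\sum_nt_ny_n^*$ be a finite real combination, and let $b_1\ge b_2\ge\cdots$ be the nonincreasing rearrangement of $(|t_n|)$. Applying \eqref{schreier} to singletons gives
\begin{equation}\label{b1}
b_1\le3\|y^*\|/c.
\end{equation}
This proves (i) if $q=\infty$.

Let $q<\infty$, and suppose that (ii) fails. Then there is $m_0\in\N$ such that
\begin{equation}\label{big}
\Big\|\sum_{n\in A}y_n^*\Big\|>(m^22^m)^{1/q}\quad\text{whenever }m\ge m_0\text{ and }|A|=2^m.
\end{equation}
Fix $m\ge m_0$ with $b:=b_{2^{m+2}}>0$. At least $2^{m+1}$ of the coefficients $t_n$ have modulus at least $b$ and a common sign. Let $E$ consist of the $2^m$ largest indices of these coefficients. Then $|E|\le\min E$, so \eqref{schreier} applies to every subset of $E$. The vector $(b/|t_n|)_{n\in E}$ belongs to the cube $[0,1]^E$ and is thus a convex combination of indicator vectors of such subsets. Therefore
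\[
b\,\Big\|\sum_{n\in E}y_n^*\Big\|=\Big\|\sum_{n\in E}\frac b{|t_n|}\,t_ny_n^*\Big\|\le3\|y^*\|.
\]
Together with \eqref{big}, this yields $b_{2^{m+2}}^q\le3^q\|y^*\|^q/(m^22^m)$ for every $m\ge m_0$, the case $b=0$ being trivial. Summing over dyadic intervals and using \eqref{b1}, we obtain
\[
\sum_n|t_n|^q\le2^{m_0+2}b_1^q+\sum_{m\ge m_0}2^{m+2}b_{2^{m+2}}^q
\le3^q\Big(\frac{2^{m_0+2}}{c^q}+4\sum_{m\ge1}\frac1{m^2}\Big)\|y^*\|^q.
\]
The constant is independent of $(t_n)$, so (i) holds.
\end{proof}

Call $\sigma\ge0$ a {\em $q$-admissible exponent} for $X$ if every system of closed subsets of $X$ satisfies \EP{q} at each of its rated extremal points of order $\sigma$. In these terms, the exponent established in \cite[Theorems~4.6 and~4.10]{MP} for $q=2$ and Asplund spaces is $3/2$. Our main result describes all admissible exponents.

\begin{Theorem}[Optimal growth exponents in the rated extremal principle]\label{main}
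Let $X$ be a Banach space, let $1<q\le\infty$, and let $1/p=1-1/q$.

{\bf(i)} If $X$ is Asplund and $q$-tame, then every $\sigma\ge0$ is $q$-admissible.

{\bf(ii)} If $X$ is Asplund and not $q$-tame, then $\sigma$ is $q$-admissible if and only if $\sigma\ge1/p$. More precisely, there is a countable system of closed half-spaces that violates \EP{q} at the origin and satisfies \eqref{empty} with $x_{ik}=0$, $r_kR_k=1$, $|I_k|\to\infty$, and
\begin{equation}\label{log}
R_k\ge\kappa\,\frac{|I_k|^{1/p}}{(\log_2|I_k|)^{2/q}}\quad\text{for some }\kappa>0\text{ and all }k.
\end{equation}
If $X^*$ contains a bounded sequence with a lower $\ell_q$-estimate, then the system can be chosen with $R_k=\kappa|I_k|^{1/p}$.

{\bf(iii)} If $X$ is not Asplund, then no exponent is $q$-admissible.
\end{Theorem}

\begin{proof}
Assertion (i) follows from Theorem~\ref{free}.

In (ii), every $\sigma\ge1/p$ is admissible by Proposition~\ref{holder}. Since \eqref{log} implies $|I_k|^\sigma=o(R_k)$ for all $\sigma<1/p$, it remains to construct the system.

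\medskip\noindent{\bf Case 1:} {\em $X^*$ contains a bounded sequence with a lower $\ell_q$-estimate.} Take the family of Lemma~\ref{blocks} and the sets $I_k:=\{(k,j)\mid1\le j\le k\}$, $k\ge2$. Lemma~\ref{half} applies with $\theta_k=Ck^{-1/p}$, which tends to zero because $p<\infty$. It gives a system that violates \EP{q} and has $R_k=\kappa|I_k|^{1/p}$.

\medskip\noindent{\bf Case 2:} {\em There is no such sequence.} Then $X^*$ contains no copy of $\ell_1$. Since $X$ is not $q$-tame, $X^*$ contains a weakly null sequence $\{y_n^*\}$ with a positive lower $\ell_q$-estimate. Alternative (i) of Lemma~\ref{alt} is excluded, so alternative (ii) holds for some $m_1<m_2<\cdots$. Apply Lemma~\ref{half} to $\{y_n^*\}$ with
\[
I_k:=A_{m_k},\qquad\theta_k:=m_k^{2/q}\,2^{-m_k/p}\to0.
\]
The resulting system violates \EP{q} and satisfies \eqref{log}.

\medskip
Assertion (iii) follows from the characterization of Asplund spaces by Mordukhovich and Shao \cite{MS}; see \cite[Theorem~2.20]{M}. It gives, in every non-Asplund space, a finite system of closed sets with a locally extremal point $\ox$ at which \EP{1} fails. Local extremality means that \eqref{empty} holds with $I_k=T$, $x_{ik}=\ox$, $r_k\to0$, and a constant radius $r_kR_k$. Such a point is rated extremal of every order.
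\end{proof}

The systems in (ii) satisfy all the requirements of \cite[Definition~4.1]{MP} with the rate function $R(r)=1/r$, except that $3/2$ is replaced by any $\sigma<1/p$. Hence the optimal exponents are the same for that narrower definition.

\begin{Example}[Optimal exponents for the original normalization]
For $q=2$, Theorem~\ref{main} and Proposition~\ref{classical} give the following replacements for $|I|^{3/2}=o(R)$.
\begin{center}
\begin{tabular}{l|l}
Space & Condition\\ \hline
$\R^n$; $\ell_s$ and $\ell_s$-sums of finite-dimensional spaces, $1<s<2$ & $R\to\infty$\\
$c_0$; $\ell_s$, $2\le s<\infty$; $L_s[0,1]$, $1<s<\infty$ & $|I|^{1/2}=o(R)$
\end{tabular}
\end{center}
The dual of each space in the second row contains a bounded sequence with a lower $\ell_2$-estimate. So in these spaces $o(R)$ cannot be replaced even by $O(R)$.
\end{Example}

\begin{Remark}[The logarithmic factor]
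For an unconditional basic sequence, a positive lower $\ell_q$-estimate implies a lower $\ell_q$-estimate. Hence Case~2 cannot occur if every normalized weakly null sequence in $X^*$ has an unconditional subsequence. We do not know whether the logarithm in \eqref{log} can be removed in general. It has no effect on the optimal exponent.
\end{Remark}

\section{Calculus Rules for Rated Normals}

We conclude with consequences for normals to $\Om:=\bigcap_{i\in T}\Om_i$. Here $X$ is Asplund and the sets $\Om_i$ are closed.

\begin{Definition}[Rated normals of order $\sigma$]
An element $x^*\in X^*$ is a {\sc rated normal of order} $\sigma$ to $\Om$ at $\ox$ if there are numbers $r_k,R_k>0$ and nonempty finite sets $I_k\subset T$ such that $\sup_kr_kR_k<\infty$, $|I_k|^\sigma=o(R_k)$, and
\begin{equation}\label{rnormal}
\la x^*,x-\ox\ra<r_k\big(1+\|x-\ox\|\big)\quad\text{for all }x\in\bigcap_{i\in I_k}\Om_i\cap B(\ox,r_kR_k).
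\end{equation}
\end{Definition}

The $R$-normals of \cite[Definition~5.1]{MP} are rated normals of order $3/2$. The next theorem has the conclusion of \cite[Theorem~5.5]{MP} with the order lowered to $1/2$ or $0$.

\begin{Theorem}[Fuzzy intersection rule]\label{inter}
Let $x^*$ be a rated normal of order $1/2$ to $\Om$ at $\ox$, or of order $0$ if $X$ is $2$-tame. Then for every $\ve>0$ there are $\lm\ge0$ and an $\ve$-family of normals such that
\[
\Big\|\lm x^*-\sum_{i\in I}x_i^*\Big\|<\ve\quad\text{and}\quad\lm^2+\lm^2\|x^*\|^2+\sum_{i\in I}\|x_i^*\|^2=1.
\]
\end{Theorem}

\begin{proof}
If $x^*=0$, take $\lm=1$ and zero normals. Otherwise choose $e\in X$ with $\la x^*,e\ra=1$ and put $M:=\sup_kr_kR_k$. Add to the system, under a new index $0$, the half-space $\Om_0:=\{x\mid\la x^*,x-\ox\ra\ge0\}$. Let $a_{0k}:=-(1+M)r_ke$.

Every $h\in\Om_0-\ox-a_{0k}$ satisfies $\la x^*,h\ra\ge(1+M)r_k$. Hence \eqref{rnormal} gives
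\[
(\Om_0-\ox-a_{0k})\cap\bigcap_{i\in I_k}(\Om_i-\ox)\cap r_kR_k\B=\emptyset.
\]
With $\beta:=(1+M)\|e\|$, the data $\beta r_k$, $R_k/\beta$, and $I_k\cup\{0\}$ show that $\ox$ is rated extremal for the enlarged system, with the same order as $x^*$. This system satisfies \EP{2} by Theorem~\ref{main}. Normals to $\Om_0$ have the form $-\lm x^*$ with $\lm\ge0$. We thus obtain an $\ve$-family with $\|\lm x^*-\sum_ix_i^*\|<\ve$ and $\lm^2\|x^*\|^2+\sum_i\|x_i^*\|^2=1$. Dividing $\lm$ and all $x_i^*$ by $\sqrt{1+\lm^2}$ completes the proof.
\end{proof}

The {\em approximate qualification condition} (AQC) of \cite[Definition~5.8]{MP} requires that, for $\ve$-families of normals in $\B^*$ with $\ve\downarrow0$, the convergence $\|\sum_ix_i^*\|\to0$ imply $\sum_i\|x_i^*\|^2\to0$. In view of \eqref{fail}, this is exactly the failure of \EP{2}. The regularity assumption in the intersection rules of \cite{KL} controls the larger quantity $\sum_i\|x_i^*\|$. In $2$-tame spaces the AQC already gives this control.

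\begin{Corollary}[Bounded multipliers under the AQC]
Let $X$ be $2$-tame, and let the AQC hold at $\ox$. Then there is $K>0$ with the following property. For every rated normal $x^*$ of order $0$ to $\Om$ at $\ox$ and every $\ve>0$, there is an $\ve$-family of normals with
\[
\Big\|x^*-\sum_{i\in I}x_i^*\Big\|<\ve\quad\text{and}\quad\sum_{i\in I}\|x_i^*\|\le K\big(\|x^*\|+\ve\big).
\]
\end{Corollary}

\begin{proof}
Since \EP{2} fails, so does \EP{1} by Theorem~\ref{self}. Thus \eqref{fail} holds with $q=1$ and some $c,\delta>0$. Apply Theorem~\ref{inter} with an accuracy $\eta\le\min\{\ve,\delta,c/2\}$. The resulting $\lm$ and $x_i^*$ satisfy
\[
1\le\lm\big(1+\|x^*\|\big)+\sum_{i\in I}\|x_i^*\|\le\lm\big(1+\|x^*\|\big)+\frac{\lm\|x^*\|+\eta}{c}.
\]
Hence $\lm\ge\lm_0:=\frac12\big(1+\|x^*\|+\|x^*\|/c\big)^{-1}$, and $\lm_0$ does not depend on $\eta$. Take also $\eta\le\lm_0\ve$ and replace $x_i^*$ by $x_i^*/\lm$. This gives the first inequality. The second then follows from \eqref{fail} with $K:=1/c$.
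\end{proof}

\begin{thebibliography}{99}\small

\bibitem{AK} F. Albiac and N. J. Kalton, {\em Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{BFT} J. Bourgain, D. H. Fremlin and M. Talagrand, Pointwise compact sets of Baire-measurable functions, {\em Amer. J. Math.} {\bf 100} (1978), 845--886.

\bibitem{BK} H. T. Bui and A. Y. Kruger, Extremality, stationarity and generalized separation of collections of sets, {\em J. Optim. Theory Appl.} {\bf 182} (2019); arXiv:1808.05740.

\bibitem{CK} N. D. Cuong and A. Y. Kruger, Generalized separation of collections of sets, arXiv:2412.05336.

\bibitem{DOSZ} S. J. Dilworth, E. Odell, Th. Schlumprecht and A. Zs\'ak, Partial unconditionality, arXiv:math/0510609.

\bibitem{KL} A. Y. Kruger and M. A. L\'opez, Stationarity and regularity of infinite collections of sets, {\em J. Optim. Theory Appl.} {\bf 154} (2012), 339--369.

\bibitem{KM} A. Y. Kruger and B. S. Mordukhovich, Extremal points and the Euler equation in nonsmooth optimization, {\em Dokl. Akad. Nauk BSSR} {\bf 24} (1980), 684--687.

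\bibitem{MR} B. Maurey and H. P. Rosenthal, Normalized weakly null sequence with no unconditional subsequence, {\em Studia Math.} {\bf 61} (1977), 77--98.

\bibitem{M} B. S. Mordukhovich, {\em Variational Analysis and Generalized Differentiation, I: Basic Theory}, Springer, Berlin, 2006.

\bibitem{MP} B. S. Mordukhovich and H. M. Phan, Rated extremal principles for finite and infinite systems, {\em Optimization} {\bf 60} (2011); arXiv:1102.5304. Statement numbers refer to the arXiv version.

\bibitem{MS} B. S. Mordukhovich and Y. Shao, Extremal characterizations of Asplund spaces, {\em Proc. Amer. Math. Soc.} {\bf 124} (1996), 197--205.

\bibitem{O} E. Odell, On Schreier unconditional sequences, {\em Contemp. Math.} {\bf 144} (1993), 197--201; arXiv:math/9201224.

\bibitem{Pi} G. Pisier, Remarques sur un r\'esultat non publi\'e de B. Maurey, {\em S\'eminaire d'Analyse Fonctionnelle 1980--1981}, Exp. No.~5, \'Ecole Polytechnique, Palaiseau, 1981.

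\bibitem{Ro} H. P. Rosenthal, Some recent discoveries in the isomorphic theory of Banach spaces, {\em Bull. Amer. Math. Soc.} {\bf 84} (1978), 803--831.

\bibitem{ZN} X. Y. Zheng and K. F. Ng, A unified separation theorem for closed sets in a Banach space and optimality conditions for vector optimization, {\em SIAM J. Optim.} {\bf 21} (2011), 886--911.

\end{thebibliography}
\end{document}
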